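# Sign Recovery without a Trusted Server: Sharp Limits of Privacy by Deterministic Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic vote among $m$ machines, each holding $n$ records, can recover the signs of a sparse vector so that, with high probability, no single record affects the announced answer. The server, however, reads every message. We determine the cost of demanding the same guarantee for the whole transcript. For i.i.d. data from any distribution and any interactive protocol, we prove that such a transcript carries at most about $n$ nats with high probability, however large $m$ is. We then study the $p$-dimensional Gaussian mean model, with $m$ and $p$ polynomial in $n$ and a privacy failure probability that vanishes subpolynomially. If $p\le n^{1-\Omega(1)}$, the smallest recoverable signal is $\max\{(mn)^{-1/2},\,p^{1/4}n^{-3/4}\}$, up to a factor $n^{o(1)}$. If $p\ge n^{1+\Omega(1)}$ and the sparsity is $n^{o(1)}$, all the machines together improve on a single one by only a constant factor, and we find this constant exactly. Deterministic protocols attain these thresholds, though not always in polynomial time. The lower bound on the exponent also holds for sparse linear regression with Gaussian design.

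## 1 Introduction

Differential privacy (Dwork et al., 2006) relies on random noise. Anonymous (n.d.) proposed a noise-free alternative for distributed sign recovery, the median divide-and-conquer (Med-DC) method. Each machine reports a vector of signs, and the server announces their coordinate-wise median. For $m=O(n)$ and dimension polynomial in $n$, Med-DC recovers mean signals of order $\sqrt{\log n/(mn)}$. With high probability over the data, no replacement of one record changes its answer.

This guarantee protects the records from someone who sees only the answer. A main reason for leaving data on local machines is to protect them from the server as well. The Med-DC paper suggests that sending only signs achieves this, but proves nothing about the messages. The differentially private majority vote of Liu et al. (2024) assumes a trustworthy server. We therefore apply the guarantee of Med-DC to everything that the server sees.

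A *protocol* writes finitely many bits on a public board, with no bound on their number or on the number of rounds. The board determines who writes next. Each bit is a Borel function of the board and of the writer's data. The final board $\tau$ is the *transcript*, and the answer is a function of $\tau$. Our lower bounds also allow random coins, which are held fixed in the following definition.

**Definition 1.** *(Exposure) A machine is exposed if replacing one of its records by some value changes the transcript. We write $\mathcal E$ for the number of exposed machines.*

The requirement $\mathbb P(\mathcal E\ge1)\le\delta$ is the guarantee of Med-DC with the transcript in place of the answer. The budget $\mathbb E\mathcal E\le B$ covers weaker requirements too. For instance, protecting each machine separately with probability $1-\delta$ gives $B=\delta m$. Med-DC itself exposes all $m$ machines, because one record can move a local mean anywhere. The question is whether another protocol can keep the benefit of $m$ machines while exposing few or none.

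We answer it as follows.

• **A bound for every model.** A machine that reveals $I\ge1$ nats is exposed with probability at least of order $\min\{1,\sqrt{I/n}\}$, and these costs add across machines. A private transcript thus has only $O(\sqrt n)$ machines that reveal a nat or more (Theorem 1).

• **The exchange rate between exposure and information.** For Gaussian means in the polynomial regime, a budget $B$ buys the accuracy of $\min\{m,\,B\max(1,\sqrt{n/p})\}$ pooled machines. This holds up to a factor $n^{o(1)}$ whenever that number grows polynomially (Theorem 2). For $p\ge n$ and polynomially large $B$, it is therefore near-optimal to give up $B$ machines entirely and ignore the rest.

• **An exact threshold in high dimension.** Suppose that $n^{-1/2+\Omega(1)}\le B=o(1)$, that $p$ exceeds $B^2n$ polynomially, and that the sparsity is $n^{o(1)}$. The threshold then has the single-machine order $\sqrt{\log n/n}$. Theorem 3 gives its constant, over all interactive protocols.

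• **Regression.** The lower bound on the exponent holds for sparse linear regression with Gaussian design and unknown noise variance (Theorem 4).

These limits concern privacy by exact invariance. They do not restrict local differential privacy (Duchi et al., 2018) or cryptographic aggregation, where messages are allowed to change with the data.

Other notions of privacy that hold over the randomness of the data appear in Bhaskar et al. (2011), Hall et al. (2011) and Liu et al. (2018). Thakurta and Smith (2013) turn exact invariance into differential privacy, and Hopkins and Moran (2025) count the random bits that stable algorithms need. These works consider a centrally computed output. Lower bounds for interactive estimation are known under limits on communication (Braverman et al., 2016) and under local privacy (Barnes et al., 2020). Amiraz et al. (2022) analyze thresholded votes for sparse means with little communication. We know of no earlier bound under an exposure constraint.

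**Notations.** Let $x_+=\max(x,0)$, and let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that total variation distance is at most $H$. Records take values in a Borel subset of a Euclidean space. Events that quantify over replacements are universally measurable, and we use completed measures. Limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$.

## 2 Privacy of the Transcript

Let all $mn$ records be i.i.d. from $P$, and fix the coins, if there are any. The inputs that produce a given board $\tau$ form a product set $A_1(\tau)\times\dots\times A_m(\tau)$. Machine $j$ has revealed
$$I_j=-\log P^n(A_j(\tau))$$
nats, and $\sum_jI_j=-\log\mathbb P(\tau)$. Define
$$\psi(I)=\sqrt{1+I}-1,\qquad b(I)=\frac{\psi(I)}{\sqrt n+\psi(I)},\qquad S=\sum_{j=1}^m\psi(I_j).$$
Note that $\psi(I)\ge(\sqrt2-1)\min(I,\sqrt I)$.

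**Theorem 1.** *(Cost of a transcript) For every $P$, $m$, $n$ and every protocol,*
$$\mathbb E\mathcal E\ \ge\ \mathbb E\sum_{j=1}^m b(I_j),\qquad \mathbb P(\mathcal E\ge1)\ \ge\ \mathbb E\,\frac{S}{\sqrt n+S}.\tag{1}$$
*In particular, suppose that $\mathbb P(\mathcal E\ge1)\le\delta$. With probability at least $1-2\delta$, we have $\sum_jI_j\le n+2\sqrt n$, and fewer than $3\sqrt n$ machines have $I_j\ge1$.*

Neither $m$, the dimension nor the number of rounds enters the conclusion. The cost $\psi$ is concave, so one long message is cheaper than many short ones. The protocols below exploit this.

## 3 Private Sign Recovery of Mean Vector

Let the records be drawn from $\mathcal N(\boldsymbol\mu,\mathbf I_p)$. Write $\Theta(\alpha,s)$ for the vectors with at most $s$ nonzero entries, each of modulus in $[\alpha,1]$, where $1\le s\le p$. A protocol is *admissible* at level $\alpha$ if, for every $\boldsymbol\mu\in\Theta(\alpha,s)$,
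$$\mathbb P\big(\text{answer}=\mathrm{sgn}(\boldsymbol\mu)\big)\ge 2/3\qquad\text{and}\qquad\mathbb E\mathcal E\le B.\tag{2}$$
The *threshold* $\alpha^*$ is the infimum of the levels at which an admissible protocol exists. Protocols may depend on $\alpha,s,B$.

### 3.1 Two Voting Protocols

Consider one machine, and let $\boldsymbol z$ be $\sqrt n$ times its sample mean. We use signed indices $k\in\{\pm1,\dots,\pm p\}$, with $z_{-l}=-z_l$. For a level $t\ge0$, put
$$q(x)=\big(1+e^{-\theta(x-t)}\big)^{-1},\qquad\theta=\log n.$$
The machine would like to send independent bits $y_k\sim\mathrm{Bernoulli}(q(z_k))$. It imitates this random vote by a deterministic one that rarely depends on any single record.

For a set $F$ of at most two records, let $\boldsymbol z^F$ be $\sqrt n$ times the mean of the other records. Let $\pi^F$ be the law on $\{0,1\}^{2p}$ of independent $\mathrm{Bernoulli}(q(z_k^F))$ bits. Define
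$$w(\boldsymbol y)=\min_{|D|\le1}\ \max_{|D'|\le1}\ \pi^{D\cup D'}(\boldsymbol y).\tag{3}$$

**Algorithm 1** Stabilized one-shot vote.

> **Input:** A level $t$, a number $K\le m$ of speakers, and fixed tables $W^{(1)},\dots,W^{(2^d)}$ of positive numbers indexed by $\{0,1\}^{2p}$.
>
> Each of the first $K$ machines does the following.
> 1. Pair up consecutive records, and compare the first coordinates within each pair, with a fixed rule for ties.
> 2. Form $d$ disjoint groups of comparisons, of the largest possible common odd size. The $d$ majority outcomes define an index $h\le2^d$.
> 3. Send the vector $\boldsymbol y$ that maximizes $w(\boldsymbol y)/W^{(h)}_{\boldsymbol y}$, breaking ties lexicographically.
>
> **Output:** Signs obtained by thresholding the vote counts, as specified in Appendix B.

Lemma 5 shows that suitable tables exist. They have exponential size, so Algorithm 1 is not efficient. When votes are rare, a simple sequential rule does better.

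**Algorithm 2** Sequential vote.

> **Input:** A level $t$ and a number $K\le m$ of speakers.
>
> For $j=1,\dots,K$:
> 1. Machine $j$ clips its entries to $[-\log n,\log n]$ and computes $\tilde{\boldsymbol z}$, which is $\sqrt n$ times the clipped mean.
> 2. It reports every index $k$ with $\tilde z_k>t$ that has not been declared.
> 3. An index is *declared* once it has $\lceil\log^2n\rceil$ reports.
>
> **Output:** At coordinate $l$, the indicator that $l$ is declared minus the indicator that $-l$ is declared.

### 3.2 Intuition Behind the Thresholds

**Low dimension.** Up to logarithmic factors, a vote on all $p$ coordinates costs $\sqrt{p/n}$ in exposure. So $B\sqrt{n/p}$ machines can speak. If $p$ exceeds $n$, the cost saturates at one, and $B$ machines can speak.

**High dimension.** If $B<1$ and $p\gg B^2n$, no machine can afford a full vote. It must confine itself to the roughly $N_t=p\bar\Phi(t)$ coordinates above a high level $t$. This costs about $\min(N_t,\sqrt{N_t})/\sqrt n$. A signal $\alpha$ is noticed once about $1/\bar\Phi(t-\alpha\sqrt n)$ machines have spoken. Optimizing over $t$ gives two candidate thresholds, one for each term of the minimum.

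**Connection with sparse detection.** With enough machines, the best level for the square-root cost is twice the signal. The same choice underlies the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). The main work is to show that no interaction or coding can beat these two strategies.

### 3.3 Theory of Mean Vector Sign Recovery

We assume the following scaling.

(a) $p=n^{\gamma+o(1)}$ and $m=n^{\kappa+o(1)}$, for fixed $\gamma\ge0$ and $\kappa>0$.

(b) $B=n^{\beta+o(1)}$ for a fixed $\beta>-1/2$, and $B\to0$ if $\beta=0$.

Define
$$r=\min\{\kappa,\ \beta+(1-\gamma)_+/2\}.\tag{4}$$

**Theorem 2.** *(Optimal exponent) Assume (a), (b) and $r>0$. For any $1\le s\le p$,*
$$\alpha^*=n^{-(1+r)/2+o(1)}.$$
*The upper bound is attained by a deterministic one-shot protocol.*

**Theorem 3.** *(Exact constant) Assume (a), (b), $\beta\le0$, $\gamma>1+2\beta$ and $s=n^{o(1)}$. Then*
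$$\alpha^*=\big(\min\{A_1,A_2\}+o(1)\big)\sqrt{\frac{2\log n}{n}},$$
*where*
$$A_1=\min_{0\le x\le\sqrt\kappa}\Big\{\sqrt{\gamma-1-2\beta+2x^2}-x\Big\},\qquad A_2=\sqrt{\gamma-\tfrac12-\beta+\kappa}-\sqrt\kappa .$$
*The upper bound is attained by Algorithm 1 or Algorithm 2.*

**Corollary 1.** *(The guarantee of Med-DC) If $\beta\le0$, Theorems 2 and 3 remain true when $\mathbb E\mathcal E\le B$ in (2) is replaced by $\mathbb P(\mathcal E\ge1)\le B$.*

The protocols behind the upper bounds succeed with probability tending to one. The lower bounds use the privacy requirement only at $\boldsymbol\mu=\boldsymbol0$. They apply to any larger model that contains these Gaussian laws.

As an example, let $B\to0$ subpolynomially. For fixed $p$, the threshold cannot fall below $n^{-3/4-o(1)}$, whatever polynomial number of machines is available. For $p=n^2$ and $m=n$, the constant in Theorem 3 is $\sqrt{5/2}-1\approx0.58$. A single machine, with the usual threshold $\sqrt{2\log p/n}$, has constant $\sqrt2$. A trusted server would gain a factor of order $\sqrt n$.

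The two theorems cover all exponents in (a) and (b), except the boundary $\gamma=1+2\beta$ with $\beta\le0$. For $\beta\le-1/2$ we do not determine the threshold. Tightening the budget can only raise it, however, so $\alpha^*\ge n^{-1/2-o(1)}$ there. Hence the failure probabilities proved for the answer of Med-DC, which are large negative powers of $n$, leave no polynomial benefit from collaboration when imposed on the transcript.

## 4 Private Sign Recovery of Linear Regression

Now let a record be $(\boldsymbol X,Y)$, where
$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\mu+\xi,\qquad \boldsymbol X\sim\mathcal N(\boldsymbol0,\mathbf I_p),$$
and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\boldsymbol X$. Define $\alpha^*_{\rm reg}$ by requiring (2) for all $\boldsymbol\mu\in\Theta(\alpha,s)$ and all $\sigma^2\in[1/2,1]$.

**Theorem 4.** *(Lower bound for regression) Under (a) and (b), for any $1\le s\le p$,*
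$$\alpha^*_{\rm reg}\ge n^{-(1+r_+)/2-o(1)}.$$
*If $\beta\le0$, the same holds under the requirement $\mathbb P(\mathcal E\ge1)\le B$.*

This covers votes among local Lasso estimators, their debiased versions, and gradient methods with any number of rounds. We do not prove a matching upper bound for regression.

## References

C. Amiraz, R. Krauthgamer and B. Nadler. Distributed sparse normal means estimation with sublinear communication. *Information and Inference*, 2022.

Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript, n.d.

L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 2020.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

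S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 1997.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.

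R. Hall, A. Rinaldo and L. Wasserman. Random differential privacy. arXiv:1112.2680, 2011.

M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 2002.

A. Liu, Y. Lu, L. Xia and V. Zikas. How private is your voting? A framework for comparing the privacy of voting mechanisms. arXiv:1805.05750, 2018.

W. Liu, J. Tu, X. Mao and X. Chen. Majority vote for distributed differentially private sign selection. *Annals of Statistics*, 2024.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

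M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 1993.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.

J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 1951.

## A Technical Lemmas

The first lemma is an isoperimetric inequality of the type in Talagrand (1993). We prove it for general product spaces by the induction of Bobkov (1997).

**Lemma 1.** *Let $A$ be a Borel set with $P^n(A)=e^{-I}$. Let $A^\circ$ consist of the points of $A$ that stay in $A$ under every replacement of one record. Then*
$$P^n(A^\circ\mid A)\le\big(1+\psi(I)/\sqrt n\big)^{-1}=1-b(I).$$

*Proof.* Put $J(x)=x\,\psi(\log(1/x))$, with $J(0)=0$. Let $G^+$ be the set of points within one replacement of a Borel set $G$. We claim that
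$$\sqrt n\,P^n(G^+\setminus G)\ge J(P^n(G)).\tag{5}$$

With $u=\sqrt{\log(e/x)}\ge1$, we have
$$J'=u-1-\frac1{2u},\qquad JJ''=-(u-1)\Big(\frac1{2u}+\frac1{4u^3}\Big)\ge-\frac34 .$$
Thus $J$ is concave and $J'\ge-1/2$. Fix $x_0\in(0,1]$, and let $\ell$ be the tangent to $J$ at $x_0$. The function $J(x)^2+(x_0-x)^2-\ell(x)^2$ and its derivative vanish at $x_0$. For $x\le x_0$, half its second derivative is
$$1+J(x)J''(x)+J'(x)^2-J'(x_0)^2\ge1-\tfrac34-\tfrac14=0.$$
Therefore
$$J(x)^2+(x_0-x)^2\ge\ell(x)^2\qquad(0\le x\le x_0).\tag{6}$$

We prove (5) by induction. The case $n=0$ follows from $J(0)=J(1)=0$. Fix the last record at $\omega$, and let $f(\omega)$ and $g(\omega)$ be the measures of the resulting slices of $G$ and $G^+\setminus G$. Put $x_0=\sup f$, which we may assume positive. The induction hypothesis gives $\sqrt{n-1}\,g\ge J(f)$. Every slice of $G^+$ contains every slice of $G$, so $g\ge x_0-f$. By (6), $\sqrt n\,g\ge\ell(f)$. Integrating and using $\ell\ge J$ proves (5).

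Now take a Borel set $G\subseteq A^\circ$ with the same measure as $A^\circ$. Since $G^+\subseteq A$ and $P^n(G)\le e^{-I}$, inequality (5) gives $P^n(A)\ge P^n(G)(1+\psi(I)/\sqrt n)$. □

**Lemma 2.** *(Jayram, 2009; Braverman et al., 2016) Let $Q\ll P$. For $T\subseteq\{1,\dots,m\}$, let $\Pi_T$ be the law of the transcript when the machines in $T$ sample from $Q$ and the others from $P$. Then*
$$H^2(\Pi_\emptyset,\Pi_{\{1,\dots,m\}})\le4\sum_jH^2(\Pi_\emptyset,\Pi_{\{j\}}).$$

*Proof.* Add silent machines so that $m$ is a power of two. The product structure gives $\Pi_T\Pi_{T'}=\Pi_\emptyset\Pi_{T\cup T'}$ for disjoint $T,T'$. Hence $H^2(\Pi_T,\Pi_{T'})=H^2(\Pi_\emptyset,\Pi_{T\cup T'})$.

Given a partition into $k$ sets $T_i$, put $x_i=\sqrt{\Pi_{T_i}}-\sqrt{\Pi_\emptyset}$. Then $\sum_{i<i'}\|x_i-x_{i'}\|^2\le k\sum_i\|x_i\|^2$. By averaging over pairings, the sets can be merged in pairs so that $\sum_iH^2(\Pi_\emptyset,\Pi_{T_i})$ grows by a factor of at most $k/(k-1)$. Iterate, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

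**Lemma 3.** *Suppose that, conditionally on some $\sigma$-field, $U_1,\dots,U_p$ are independent, bounded and centered, with variances at most $v$. Let $\mathbb P(A)=e^{-I}$ and $u_l=\mathbb E[U_l\mid A]$. Then*
$$\sum_l|u_l|\le\Big\{2I\Big(pv+\mathbb E\Big[\sum_lU_l^2\,\Big|\,A\Big]\Big)\Big\}^{1/2},\qquad\sum_lu_l^2\le v(e^I-1).$$

*Proof.* We use a self-normalized exponential bound, as in Bercu and Touati (2008). For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence, for $\lambda>0$, the variable
$$Z=\lambda\sum_l\mathrm{sgn}(u_l)U_l-\frac{\lambda^2}2\Big(pv+\sum_lU_l^2\Big)$$
satisfies $\mathbb Ee^Z\le1$. Jensen's inequality gives $\mathbb E[Z\mid A]\le\log\mathbb E[e^Z\mid A]\le I$. Optimizing over $\lambda$ proves the first bound.

The $U_l$ are orthogonal and centered. Bessel's inequality gives $\sum_l(\mathbb E[U_l\mathbb I_A])^2\le v\operatorname{Var}(\mathbb I_A)$, which is the second bound. □

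The next lemma converts exposure into a bound on statistical information.

**Lemma 4.** *Let $P_1,\dots,P_p\ll P_0$, and put $L_l=dP_l^n/dP_0^n$. Under $P_0^n$, suppose that*
$$L_l=1+U_l+\Delta_l,\qquad\mathbb E|\Delta_l|\le\varepsilon .$$
*Suppose that, conditionally on some $\sigma$-field, the $U_l$ are independent and centered, with $|U_l|\le M$, variances at most $v$, and mean absolute values at most $4$. Put*
$$\Lambda=1+2\log\big(2mnp(1+M)\big),\qquad R=(3pv+\Lambda M^2)^{1/2},\qquad\bar M=\min(1,M),$$
*and assume $\Lambda\le n$. Let $\Pi_l$ be the law of the coins and the transcript under $P_l$. If $\mathbb E\sum_jb(I_j)\le B$ under $P_0$, then*
$$\frac1p\sum_{l=1}^pH^2(\Pi_0,\Pi_l)\le C\Big\{m\varepsilon+B\Big(\bar M^2+\frac{\bar MR\sqrt n}{p}\Big)+\frac1n\Big\}.\tag{7}$$

*Proof.* The bound is affine in $B$, so we may fix the coins and average afterwards. All expectations are under $P_0$.

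*Step 1: reduction to one machine.* Evaluate $L_l$ and $U_l$ on the data of machine $j$, and put $\lambda_{jl}=\mathbb E[L_l\mid\tau]$ and $u_{jl}=\mathbb E[U_l\mid\tau]$. Switching only machine $j$ to $P_l$ multiplies the probability of $\tau$ by $\lambda_{jl}$. The function $f(x)=\min(|x|,x^2)$ satisfies
$$(\sqrt\lambda-1)^2\le f(\lambda-1),\qquad f(x+x')\le4f(x)+2|x'|.$$
By Lemma 2, the left side of (7) is at most
$$8m\varepsilon+16\sum_j\mathbb EG_j,\qquad G_j=\frac1p\sum_lf(u_{jl}).$$

*Step 2: irregular transcripts.* For independent $V_l\in[0,V]$, exponential Markov with parameter $1/(2V)$ gives
$$\mathbb P\Big(\sum_lV_l>2\sum_l\mathbb EV_l+2Vx\Big)\le e^{-x}.$$
So, except with probability $2e^{-(\Lambda-1)/2}$, the data of machine $j$ satisfy
$$\sum_lU_l^2\le2pv+(\Lambda-1)M^2,\qquad\sum_l|U_l|\le8p+(\Lambda-1)M.$$
Call $\tau$ *regular for $j$* if the conditional probability of this exception given $\tau$ is at most $1/p$. Irregular transcripts have probability at most $2pe^{-(\Lambda-1)/2}$. Since $G_j\le M$, they contribute at most $1/n$ to $\sum_j\mathbb EG_j$. On a regular transcript,
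$$pv+\mathbb E\Big[\sum_lU_l^2\,\Big|\,\tau\Big]\le R^2,\qquad\sum_l|u_{jl}|\le8p+\Lambda M.\tag{8}$$

*Step 3: regular transcripts.* Given $\tau$, the data of machine $j$ have law $P_0^n(\cdot\mid A_j(\tau))$, so Lemma 3 applies.

If $I_j\ge1$, use $f(u_{jl})\le\bar M|u_{jl}|$ and (8) to get $G_j\le\bar MR\sqrt{2I_j}/p$. If $I_j\le1$, use the second bound of Lemma 3. The variances are at most $\min(M^2,4M)\le4\bar MR$, so $G_j\le8\bar MRI_j/p$. In both cases $G_j\le C\bar MR\,\psi(I_j)/p$.

When $\psi(I_j)\le\sqrt n$, we have $\psi(I_j)\le2\sqrt n\,b(I_j)$. When $\psi(I_j)>\sqrt n$, we have $b(I_j)\ge1/2$ and bound $G_j$ directly. If $M\le1$, then $G_j\le\bar M^2$. If $M>1$, then (8) gives $G_j\le8+\Lambda M/p\le8+R\sqrt n/p$.

Thus $G_j\le C\,b(I_j)(\bar M^2+\bar MR\sqrt n/p)$ on every regular transcript. Summing over $j$ proves (7). □

The last lemma analyzes Algorithm 1. It uses correlated sampling (Kleinberg and Tardos, 2002), the pairing trick of von Neumann (1951), and the seed reduction of Newman (1991). Controlling replacements through deletions is close in spirit to Ghazi et al. (2023).

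**Lemma 5.** *Assume (a) and $0\le t=O(\sqrt{\log n})$, and put $\bar\rho=\{(s+pe^{-t^2/2})/n\}^{1/2}$. There are $d=O(\log n)$ and tables for which the vote $\boldsymbol y$ of one machine has the following properties, uniformly over $\boldsymbol\mu\in[-1,1]^p$ with at most $s$ nonzero entries.*

*(i) The machine is exposed with probability at most $n^{o(1)}\bar\rho$.*

*(ii) For every $k$, we have $|\mathbb Ey_k-\mathbb Eq(z_k)|\le n^{o(1)}\bar\rho$.*

*(iii) Let $t=0$ and $\gamma<1$. Then $\mathbb E(y_l-y_{-l})$ is within $2/(mn)$ of a number that has the sign of $\mu_l$ and modulus at least $c\min(\sqrt n|\mu_l|,1)$. This number is zero if $\mu_l=0$.*

*Proof.* *Step 1: one random table.* Fix the data. Let $\pi^-$ and $\pi^+$ be the pointwise minimum and maximum of $\pi^F$ over $|F|\le2$, and put
$$\rho=\min\Big\{1,\sum_{\boldsymbol y}\big(\pi^+(\boldsymbol y)-\pi^-(\boldsymbol y)\big)\Big\}.$$
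Replace record $i$ by any value, and let $w'$ be the new weights (3). A law $\pi^F$ with $i\in F$ is unchanged. Choosing $D=\{i\}$ shows $w'\le\pi^+$, and choosing $D'=\{i\}$ shows $w'\ge\pi^-$. The weights $w$ and $\pi^\emptyset$ lie between the same bounds.

Let the entries $W_{\boldsymbol y}$ be independent standard exponentials. The maximizer of $w(\boldsymbol y)/W_{\boldsymbol y}$ then has law proportional to $w$. Call the table *decisive* if some $\boldsymbol y$ satisfies
$$\pi^-(\boldsymbol y)/W_{\boldsymbol y}>\pi^+(\boldsymbol y')/W_{\boldsymbol y'}\qquad\text{for all }\boldsymbol y'\ne\boldsymbol y.$$
For a given $\boldsymbol y$, this has probability at least $\pi^-(\boldsymbol y)/\sum\pi^+$. These events are disjoint and $\sum\pi^+\ge1$, so the table is decisive with probability at least $1-\rho$.

With a decisive table, all weights between $\pi^-$ and $\pi^+$ select the same vote. So no replacement changes the vote. It also follows that the law of the vote is within $\rho$ of $\pi^\emptyset$ in total variation.

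*Step 2: the size of $\rho$.* Put
$$\eta_k^F=\theta(z_k^F-z_k),\qquad\nu=\max_{F,k}|\eta_k^F|\Big(1+\sum_kq(z_k)\Big)^{1/2},\qquad Z_F=\log\frac{\pi^F}{\pi^\emptyset}.$$
Let $\Psi(x)=\log(1+e^x)$ and $x_k=\theta(z_k-t)$. For $\boldsymbol y\sim\pi^\emptyset$,
$$\log\mathbb Ee^{\lambda Z_F}=\sum_k\Big\{\Psi(x_k+\lambda\eta_k^F)-\Psi(x_k)-\lambda\big(\Psi(x_k+\eta_k^F)-\Psi(x_k)\big)\Big\}.$$
We have $\Psi''(x_k+x)\le e\,q(z_k)$ for $|x|\le1$. If $0<\nu\le1$, Taylor's formula therefore bounds this expression by a constant at $\lambda=\pm1/\nu$. Hence $\mathbb E\exp(\max_F|Z_F|/\nu)\le Cn^2$, and Jensen's inequality gives
$$\rho\le2\,\mathbb E\big(e^{\max_F|Z_F|}-1\big)\le2\big((Cn^2)^\nu-1\big).$$
Since also $\rho\le1$, we obtain $\rho\le C\nu\log n$ for every value of $\nu$.

We now average over the data. The difference $|z_k^F-z_k|$ is at most $C/\sqrt n$ times the largest centered entry in modulus. So $\mathbb E\max_{F,k}|\eta_k^F|^2\le C\theta^2\log(np)/n$. If $\mathbb Ez_k\le0$, then for large $n$
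$$\mathbb Eq(z_k)\le\bar\Phi(t)+\int_0^\infty e^{-\theta x}\phi(t-x)\,dx\le\bar\Phi(t)+\frac{\phi(t)}{\theta-t}\le e^{-t^2/2}.\tag{9}$$
At most $s$ indices have positive mean. Cauchy–Schwarz now gives
$$\mathbb E\rho\le n^{o(1)}\bar\rho.\tag{10}$$
This proves (i) and (ii) for a random table.

*Step 3: symmetry.* Let $t=0$ and $\gamma<1$, so that $\mathbb E\rho=o(1)$ uniformly. Given the data, the mean of $y_l-y_{-l}$ over the table is
$$\tanh(\theta z_l/2)+\Gamma,\qquad|\Gamma|\le2\rho.$$
Negating coordinate $l$ of all records interchanges the indices $l$ and $-l$. So both terms are odd under this operation, and both have mean zero when $\mu_l=0$.

Suppose that $a'=\sqrt n\mu_l>0$. Pairing $x$ with $-x$ in the Gaussian integral shows $\mathbb E\tanh(\theta z_l/2)\ge c\min(a',1)$. For $a'>1$, we have $|\mathbb E\Gamma|=o(1)$. For $a'\le1$, let $\mathbb E_0$ refer to $\boldsymbol\mu$ with its $l$-th entry set to zero. Then
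$$|\mathbb E\Gamma|=\big|\mathbb E_0[\Gamma(e^{a'z_l-a'^2/2}-1)]\big|\le2(\mathbb E_0\rho)^{1/2}(e^{a'^2}-1)^{1/2}=o(a').$$
Negative $\mu_l$ is symmetric. This proves (iii) for a random table, with no additive error.

*Step 4: removing the randomness.* For a fixed table, consider $2p+1$ probabilities over the data: that the table is not decisive, and that $y_k=1$ for each $k$. Each is $\sqrt n$-Lipschitz in $\boldsymbol\mu$ for the Euclidean norm.

Put $\zeta=1/(mn)$. Take a Euclidean net of $[-1,1]^p$ with mesh $\zeta/(4\sqrt n)$ and size $\exp(O(p\log n))$. Draw $2^d\ge Cp\log n/\zeta^2$ independent tables, with $d=O(\log n)$. By Hoeffding's inequality and a union bound, some realization makes every average over the tables lie within $\zeta$ of its expectation, for all $\boldsymbol\mu\in[-1,1]^p$. Fix this realization.

Given the unordered pairs of records, the comparisons in Algorithm 1 are independent fair signs. So $h$ is uniform and independent of the unordered data. For a fixed table, the vote and the event of being decisive depend only on the unordered data. Algorithm 1 therefore realizes the averages above.

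Finally, a replacement can change $h$ only if some group has majority margin one. This has probability at most $Cd\sqrt{d/n}$. Both this term and $\zeta$ are at most $n^{o(1)}\bar\rho$, which completes the proof. □

## B Proof of Main Results

*Proof of Theorem 1.* Fix the coins and condition on $\tau$. The local datasets are then independent, with laws $P^n(\cdot\mid A_j(\tau))$. Machine $j$ is unexposed exactly when its data lie in $A_j(\tau)^\circ$. By Lemma 1, it is exposed with conditional probability at least $b(I_j)$. Moreover,
$$\mathbb P(\mathcal E=0\mid\tau)\le\prod_j\big(1+\psi(I_j)/\sqrt n\big)^{-1}\le\big(1+S/\sqrt n\big)^{-1}.$$
Taking expectations proves (1).

If $\mathbb P(\mathcal E\ge1)\le\delta$, then (1) gives $\mathbb P(S>\sqrt n)\le2\delta$. The remaining claims follow from $\sum_jI_j=\sum_j(\psi(I_j)^2+2\psi(I_j))\le S^2+2S$ and $\psi(1)>1/3$. □

*Proof of the lower bounds in Theorems 2–4 and Corollary 1.* Put $a=\alpha\sqrt n$. Let $P_0$ correspond to $\boldsymbol\mu=\boldsymbol0$, and $P_l$ to $\boldsymbol\mu=\alpha\boldsymbol e_l$. In regression, take $\sigma^2=1$ for $P_0$ and $\sigma^2=1-\alpha^2$ for $P_l$, so that the response is standard normal under each law.

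*Step 1: reduction to (7).* Under (2), the event that the answer is $\boldsymbol0$ has probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_l$. So $H(\Pi_0,\Pi_l)\ge1/3$ for every $l$. Theorem 1 gives $\mathbb E\sum_jb(I_j)\le B$ under $P_0$.

Suppose instead that only $\mathbb P(\mathcal E\ge1)\le B$ holds, with $B\to0$. Given the coins, the quantities $I_j$ for $P_0$ are nondecreasing functions of the growing board. Halt the protocol as soon as $\sum_j\psi(I_j)>\sqrt n$. Let $S$ denote the final value of this sum in the original protocol.

A bit changes only one $I_j$, so a halted run has $\sum_jb(I_j)\le2$ and $S>\sqrt n$. Any other run has $\sum_jb(I_j)\le S/\sqrt n\le1$. In both cases
$$\sum_jb(I_j)\le\frac{4S}{\sqrt n+S}.$$
By (1), the modified protocol has $\mathbb E\sum_jb(I_j)\le4B$ under $P_0$, and it is halted with probability at most $2B$. The event that it is not halted and answers $\boldsymbol0$ shows $H(\Pi_0,\Pi_l)\ge1/3-2B$.

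Under either requirement, it thus suffices to show that $p^{-1}\sum_lH^2(\Pi_0,\Pi_l)\to0$.

*Step 2: the exponent.* Fix $\eta>0$ and let $a^2=n^{-r_+-\eta}$. If $r_+=\kappa$, even the full data have squared Hellinger distance $O(mn\alpha^2)=o(1)$. So assume that $r_+\ge\beta+(1-\gamma)_+/2$.

In the mean model, $\log L_l=az_l-a^2/2$. In regression,
$$\log L_l=\sum_{i=1}^n\Big\{\frac{2\alpha X_{il}Y_i-\alpha^2(X_{il}^2+Y_i^2)}{2(1-\alpha^2)}-\frac12\log(1-\alpha^2)\Big\}.$$
Under $P_0$, the $L_l$ are independent with mean one. In regression this holds conditionally on the responses, and we take them as the $\sigma$-field of Lemma 4.

Under both $P_0$ and $P_l$, the variable $\log L_l$ is a sum of $n$ i.i.d. sub-exponential terms with scale $O(\alpha)$ and mean $O(\alpha^2)$. By Bernstein's inequality, the event $|L_l-1|>a\log^2n$ has probability $n^{-\omega(1)}$ under both laws.

Clip $L_l$ to $[1-a\log^2n,\,1+a\log^2n]$, and let $U_l$ be the clipped variable minus its conditional mean. Then $\mathbb E|\Delta_l|$ is at most twice the sum of the two probabilities just bounded. Lemma 4 applies with
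$$\varepsilon=n^{-\omega(1)},\qquad M=2a\log^2n,\qquad v=M^2,\qquad R\le n^{o(1)}M\sqrt p.$$
The right side of (7) is at most
$$n^{o(1)}Ba^2\big(1+\sqrt{n/p}\big)+o(1)\le n^{-\eta+o(1)}+o(1)\to0.$$
This proves Theorem 4 and the lower bound in Theorem 2.

*Step 3: the constant.* Assume the conditions of Theorem 3. Let $a=A\sqrt{2\log n}$ with $0<A<\min(A_1,A_2)$. By continuity, there is $\kappa'>\kappa$ such that
$$V:=\max_{0\le x\le\sqrt{\kappa'}}(A^2+2Ax-x^2)<\gamma-1-2\beta,\qquad A^2+2A\sqrt{\kappa'}<\gamma-\tfrac12-\beta.\tag{11}$$

Put $L(z)=e^{az-a^2/2}$ and $T=a+\sqrt{2\kappa'\log n}$. Let $U_l$ be the centered version of $\min\{L(z_l),L(T)\}$. Then $\mathbb E|U_l|\le2$, and we may take
$$\varepsilon=2\bar\Phi(T-a)\le2n^{-\kappa'},\qquad M=L(T)=n^{A^2+2A\sqrt{\kappa'}}.$$
At $z=(A+x)\sqrt{2\log n}$, we have $L(z)^2e^{-z^2/2}=n^{A^2+2Ax-x^2}$. This exponent increases in $x$ for $x<A$. Integrating up to $T$ and bounding the tail beyond $T$ gives $v\le n^{V+o(1)}$.

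Since $R\le n^{o(1)}(\sqrt{pv}+M)$, the right side of (7) is at most
$$o(1)+CB+n^{(V-\gamma+1+2\beta)/2+o(1)}+n^{A^2+2A\sqrt{\kappa'}-\gamma+1/2+\beta+o(1)}.$$
This tends to zero by (11) and $B\to0$. □

*Proof of the upper bound in Theorem 2.* Fix $0<\eta<r/2$, and let $a^2=n\alpha^2=n^{-r+2\eta}$. Use $K=\lfloor n^{r-\eta}\rfloor$ speakers, which is at most $m$ for large $n$.

If $\gamma<1$, run Algorithm 1 with $t=0$, and count $y_l-y_{-l}$ as a vote for coordinate $l$. By Lemma 5(i),
$$\mathbb E\mathcal E\le n^{r-\eta+(\gamma-1)/2+o(1)}\le B.$$
If $\gamma\ge1$, then $r\le\beta$. Each speaker sends $\mathrm{sgn}(\boldsymbol z)$, and $\mathcal E\le K\le B$.

In both cases the votes for a coordinate are independent and lie in $[-1,1]$. Their mean is $o(a)$ if $\mu_l=0$. Otherwise it has the sign of $\mu_l$ and modulus at least $c_0a$, for a constant $c_0>0$. This follows from Lemma 5(iii) in the first case, since $1/(mn)=o(a)$. In the second case the mean is $1-2\bar\Phi(\sqrt n\mu_l)$.

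The server outputs the sign of the average vote if its modulus exceeds $c_0a/2$, and zero otherwise. By Hoeffding's inequality, the error probability is at most $2p\exp(-cKa^2)\to0$. Since $\eta$ is arbitrary, the bound follows. □

*Proof of the upper bound in Theorem 3.* Fix $A>\min(A_1,A_2)$ and put $a=\alpha\sqrt n=A\sqrt{2\log n}$. There is $x\in[0,\sqrt\kappa)$ for which one of the following holds:
$$A^2+2Ax>\gamma-\tfrac12-\beta,\tag{12}$$
$$A^2+2Ax-x^2>\gamma-1-2\beta\quad\text{and}\quad(A+x)^2\le\gamma.\tag{13}$$
Indeed, $A>A_2$ gives (12), and $A>A_1$ gives the first inequality of (13). If the second inequality of (13) fails, adding $(A+x)^2>\gamma$ to the first one gives (12).

Choose $0<\eta<\min(A^2,\kappa-x^2)$ so small that the strict inequality in use holds with slack greater than $2\eta$. Set
$$t=(A+x)\sqrt{2\log n},\qquad K=\lceil n^{x^2+\eta}\rceil\le m.$$
Then
$$K\bar\Phi(t-a)\ge n^{\eta-o(1)},\qquad Ke^{-t^2/2}\to0.\tag{14}$$

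*Case (13).* Run Algorithm 1, and declare an index when it receives at least $\log^2n$ votes. Form the answer as in Algorithm 2. Since $s=n^{o(1)}$ and $(A+x)^2\le\gamma$, the quantity $n^{o(1)}K\bar\rho$ is at most
$$n^{x^2+\eta+(\gamma-(A+x)^2-1)/2+o(1)}=o(B).$$
By Lemma 5(i), this bounds $\mathbb E\mathcal E$.

Each vote count is binomial. By Lemma 5(ii), (9) and (14), its mean is $o(1)$ when $\mathbb Ez_k\le0$. When $\mathbb Ez_k\ge a$, its mean is at least $K\bar\Phi(t-a)/2-o(1)\ge n^{\eta-o(1)}$. Chernoff bounds show that each index is misclassified with probability $n^{-\omega(1)}$. A union bound over the $2p$ indices proves recovery.

*Case (12).* Run Algorithm 2. No entry is clipped, except with probability $n^{-\omega(1)}$. Without clipping, an index is declared exactly when at least $\lceil\log^2n\rceil$ of the $K$ speakers have $z_k>t$. Recovery follows from (14) as before.

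One replacement moves each $\tilde z_k$ by at most $\Delta=2\log n/\sqrt n$. So a speaker is exposed only if $|\tilde z_k-t|\le\Delta$ for some index that is undeclared when it speaks. For a normal variable $z$ with unit variance and any mean,
$$\mathbb P(|z-t|\le\Delta)\le C\Delta\log n\;\mathbb P(z>t)+n^{-\omega(1)}.$$
This follows from $\phi(u)\le(1+u_+)\bar\Phi(u)$ when $t-\mathbb Ez\le\log n$. Otherwise the left side is $n^{-\omega(1)}$.

The data of a speaker are independent of the earlier messages. Hence $\mathbb E\mathcal E$ is at most $C\Delta\log n$ times the expected number of reports, plus $n^{-\omega(1)}$. Each of the at most $s$ indices with positive mean is reported at most $\lceil\log^2n\rceil$ times. The others yield at most $2pK\bar\Phi(t)+o(1)$ reports in expectation. Thus
$$\mathbb E\mathcal E\le n^{-1/2+o(1)}+n^{\gamma-A^2-2Ax+\eta-1/2+o(1)}=o(B),$$
by $\beta>-1/2$ and (12). □

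*Proof of Corollary 1.* The lower bounds were proved above under the weaker requirement. The upper bounds carry over because $\mathbb P(\mathcal E\ge1)\le\mathbb E\mathcal E$. □
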